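# The Noise Explores the States: Thompson Sampling without a State Eluder Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for learning general nonlinear dynamics usually require a small eluder dimension, which fails already for a single ReLU neuron. We show that under Gaussian transition noise, this requirement is needed only over the actions available at one state. The remaining cost of exploration is an explicit number $\Lambda$ that depends on the signal-to-noise ratio $R$, but not on the state dimension or the function class. Over $T$ steps, $\Lambda\le e^{R\sqrt{\log T}}$ for any action set, and $\Lambda\le e^{R^2/2+R\sqrt{2\log A}}$ for $A$ actions. In particular, for fixed $R$ and $A$, unmodified Thompson sampling has Bayesian regret $\tilde O(\sqrt{T\log\mathcal N}+H)$ for every class with covering number $\mathcal N$ and every horizon $H$. We also prove that no algorithm avoids $\Lambda$. For fixed $R$, the upper and lower bounds agree up to logarithmic factors in a broad range of parameters.

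## 1 Introduction

Model-based reinforcement learning (RL) copes with large state spaces by fitting the dynamics within a function class $\mathcal F$. A standard model in continuous control takes the next state to be $f^*(s,a)$ plus Gaussian noise. For this model, Ren, Zhang, Szepesvári and Dai (2022) bound the Bayesian regret of Thompson sampling (TS) by
$$\tilde O\big(H\sqrt{d_E\,T\log\mathcal N}\big).\tag{1}$$
Here $H$ is the horizon, $T$ is the number of steps, $\mathcal N$ is a covering number of $\mathcal F$, and $d_E$ is its eluder dimension over state-action pairs.

The factor $\log\mathcal N$ essentially counts parameters. The eluder dimension is much less benign: for one ReLU neuron it is exponential in the input dimension (Li et al., 2022). However, it is defined through a worst-case sequence of states, whereas the states an agent sees have been perturbed by noise. This leads to our question:

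> *Can the **noise** replace the eluder dimension over states, and at what **price**?*

We want a bound that assumes nothing about how $f$ depends on the state beyond the covering number, and that has no further dependence on the state dimension. There are two obstacles:

**i)** Even for bounded $f$, the one-step transition densities need not have a common upper envelope of dimension-free mass.

**ii)** The noise does not randomize the actions, and no state is visited twice. Exploration of actions must therefore be accounted for across different states.

In this work, we overcome **i)** by following the process over several steps and charging it for each unusually large likelihood ratio. We overcome **ii)** with a weighted eluder inequality, applied at each state separately. Let $R$ be the ratio of the bound on $\|f\|$ to the noise level, and let $d_{\mathcal A}\le\min\{d_E,|\mathcal A|\}$ be the eluder dimension over actions alone. For fixed $R$, the leading terms of our bounds are as follows, up to logarithms.

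| Setting | Regret of TS |
|---|---|
| $A$ actions | $\sqrt{A\,e^{R\sqrt{2\log A}}\;T\log\mathcal N}$ |
| Any action set | $\sqrt{d_{\mathcal A}\,e^{R\sqrt{\log T}}\;T\log\mathcal N}$ |
| Control-affine, $d_u$ inputs | $\sqrt{d_u\,e^{2R\sqrt{d_u+1}}\;T\log\mathcal N}$ |

Both $d_E$ and the factor $H$ in (1) are gone. Our theorem holds for every $R$ and also recovers (1). A lower bound shows that the exponential factors in the first two rows are necessary, including the constants in their exponents.

### 1.1 Related Work

Bounds based on the **eluder dimension** originate with Russo and Van Roy (2013) and Osband and Van Roy (2014). Kakade et al. (2020) treat Gaussian dynamics that are linear in known features, and Ren et al. (2022) treat general classes. Huang et al. (2024) and Wang et al. (2024) sharpen the dependence on the horizon but retain an eluder dimension that ranges over states. For **posterior sampling**, Flynn et al. (2026) obtain $\tilde O(H\sqrt{\gamma_TT})$ under Gaussian process priors, where $\gamma_T$ is an information gain. Goo and Hong (2026) obtain minimax rates in tabular and linear mixture models.

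The closest ideas come from **coverability**. Xie et al. (2023) show that online RL is tractable when one measure of small mass dominates the occupancy measures of all policies; see also Amortila et al. (2024). We use a conditional, approximate, state-only version of their condition. Our contribution is to prove that it always holds in the Gaussian model with a dimension-free constant, and to determine that constant. In **smoothed online learning**, Block and Polyanskiy (2023) truncate unbounded likelihood ratios, and Block et al. (2024) analyze least squares on smoothed data. The case $A=\infty$ of our Lemma 1 is a truncation of this kind, while finite $A$ needs a multi-step argument. Muehlebach et al. (2025) also avoid the eluder dimension in nonlinear control, but they assume persistence of excitation.

## 2 Preliminaries

We use the model of Ren et al. (2022). The state space is $\mathbb R^d$, and the action set $\mathcal A$ has size $A\in\{2,3,\dots,\infty\}$. The reward $r(s,a)$ is known. There are $K$ episodes of length $H$, and $T=KH\ge2$. Each episode starts from an independent draw $s_0\sim\rho$ and evolves as
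$$s_{h+1}=f^*(s_h,a_h)+\zeta_h,\qquad \zeta_h\sim N(0,\sigma^2I),\qquad h=0,\dots,H-1.$$
We write $P_f$ for the transition kernel of $f$ and $V_h^f$ for its optimal value function. As usual, we assume that optimal policies exist and that all selections are measurable.

The dynamics are bounded in norm by $C>0$. Throughout,
$$R=C/\sigma,\qquad J=\lceil\log_2T\rceil,\qquad \tau=\min\Big\{H,\frac1{2\Phi(-R)}\Big\},$$
where $\Phi$ is the standard normal distribution function. We denote the standard Gaussian measure by $\gamma$.

## 3 Exploration by the Noise

### 3.1 Key Observation

Shifting a standard Gaussian by a vector of length $R$ raises the probability of an event from $\alpha$ to at most
$$G(\alpha)=\Phi\big(\Phi^{-1}(\alpha)+R\big),$$
in any dimension. Set $G(\alpha)=1$ for $\alpha\ge1$.

Suppose an agent wants to reach a chosen one of $n$ disjoint regions. Informally, its last step succeeds with probability about $G(1/n)$. With only $A$ actions, it must already have been in the right one of $n/A$ regions one step earlier, and so on. This suggests the definitions
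$$\boxed{\;\Psi(n)=\prod_{j\ge0}G(A^j/n),\qquad \Lambda(T)=\max\{\,n\Psi(n):\ 1\le n\le T\Psi(n)\,\}.\;}$$
Here $n$ is real, and $\Psi(n)=G(1/n)$ when $A=\infty$. The constraint $n\le T\Psi(n)$ says that there is time to try all the regions. The next definition and lemma make the heuristic precise.

**Definition 1 (Domination).** A function $f$ is *$\kappa$-dominated* if for each $h<H$ there is a measure $\nu_h$ of total mass at most $\kappa$ with the following property. Run any deterministic Markov policy under $f$. Start it from any state at step $h-J$ if $h\ge J$, and from $\rho$ at step $0$ otherwise. Then the law $\mu$ of $s_h$ satisfies
$$(\mu-\nu_h)_+(\mathbb R^d)\le\sqrt{\kappa/T}.$$

**Lemma 1 (Domination from the Noise).** Suppose $\|f(s,a)\|\le C$ for all $(s,a)$.

(a) The function $f$ is $3J^2\Lambda(T)$-dominated.

(b) If $\{f(s,a):a\in\mathcal A\}$ spans at most $q$ dimensions for each $s$, then $f$ is $(1+e^{2R\sqrt q+2R^2})$-dominated.

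**Proposition 1 (Size of $\Lambda$).**

(a) For every $A$, we have $1\le\Lambda(T)\le e^{R\sqrt{\log T}}$. For $A=\infty$ and fixed $R$, we have $\Lambda(T)\ge e^{R\sqrt{\log T}-R^2/2-o(1)}$ as $T\to\infty$.

(b) For finite $A$, the maximum defining $\Lambda(T)$ is attained at some $n\le A^2e^{R^2}$, and
$$\Lambda(T)\le e^{R\sqrt{2\log A}+R^2/2}.$$
For $T\ge A^4e^{2R^2}$, $\Lambda(T)$ equals a constant $\Lambda_\infty$. For fixed $R$ and $A\to\infty$, we have $\Lambda_\infty\ge e^{R\sqrt{2\log A}-R^2/2-o(1)}$. For fixed $A$ and $R\to\infty$, we have $\Lambda_\infty=e^{(1/2+o(1))R^2}$.

(c) For $1\le t\le T$, we have $\Lambda(t)\le\Lambda(T)\le(T/t)\Lambda(t)$.

The proofs are in Appendices C.3 and D.1.

### 3.2 Algorithm Description

We analyze the TS algorithm of Ren et al. (2022) unchanged, with exact sampling and planning. The true $f^*$ is drawn from a known prior on $\mathcal F$. In episode $k$ the algorithm does the following.

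1. Draw $f_k$ from the posterior of $f^*$.
2. Compute a deterministic optimal policy $\pi_k$ for $f_k$ by dynamic programming.
3. Run $\pi_k$ and record the $H$ transitions.

The algorithm uses neither $\Lambda$ nor the measures $\nu_h$.

## 4 Theoretical Guarantees

Let $V_0^{\pi_k}$ be the value of $\pi_k$ under $f^*$, and define
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V_0^{f^*}(s_0^k)-V_0^{\pi_k}(s_0^k)\big].$$
Expectations include the draw of $f^*$ unless stated otherwise.

### 4.1 Assumptions

We keep four of the five assumptions of Ren et al. (2022).

**Assumption 1 (Bounded Reward).** The reward takes values in $[0,1]$.

**Assumption 2 (Bounded Output).** Every $f\in\mathcal F$ has $\sup_{s,a}\|f(s,a)\|\le C$.

**Assumption 3 (Realizability).** $f^*\in\mathcal F$.

**Assumption 4 (Bounded Covering Number).** In the norm $\sup_{s,a}\|\cdot\|$, the class has a $\sigma T^{-1/2}$-cover $\bar{\mathcal F}\subseteq\mathcal F$ of finite size $\mathcal N$. We put $\beta=1+\log\mathcal N$.

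Their fifth assumption is that the eluder dimension is finite. We recall the definition and weaken the assumption.

**Definition 2 (Eluder Dimension; Osband and Van Roy, 2014).** Let $\mathcal G$ be a class of vector-valued functions. A point $x$ is *$u$-independent* of $x_1,\dots,x_n$ if some $g,g'\in\mathcal G$ satisfy
$$\sum_i\|g(x_i)-g'(x_i)\|^2\le u^2\quad\text{and}\quad\|g(x)-g'(x)\|>u.$$
The number $\dim_E(\mathcal G,\varepsilon)$ is the greatest length of a sequence in which, for some $u\ge\varepsilon$, each point is $u$-independent of the earlier ones.

Let $\mathcal F_s=\{f(s,\cdot):f\in\mathcal F\}$, a class of functions of the action only. Set
$$d_E=\max\{1,\dim_E(\mathcal F,\sigma T^{-1/2})\},\qquad d_{\mathcal A}=\max\Big\{1,\sup_s\dim_E(\mathcal F_s,\sigma T^{-1/2})\Big\}.$$

**Assumption 5 (Bounded Action Eluder Dimension).** $d_{\mathcal A}<\infty$.

**Remark.** Clearly $d_{\mathcal A}\le d_E$. Also $d_{\mathcal A}\le A$, because an independent sequence cannot repeat a point. Assumption 5 is therefore automatic for finite action sets. We allow $d_E=\infty$.

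### 4.2 Main Result

**Theorem 1 (Regret Bound).** Under Assumptions 1–5, for every prior and every state dimension, TS satisfies
$$\mathbb E[\mathrm{Regret}(K)]\le50\,\tau J\sqrt{D\beta T}+4\tau HD,\qquad D=\min\{d_E,\ \kappa\,d_{\mathcal A}\},$$
where $\kappa=3J^2\Lambda(T)$. If every $f\in\mathcal F$ meets the condition of Lemma 1(b), the bound also holds with $\kappa=1+e^{2R\sqrt q+2R^2}$.

The first term dominates once $K\ge HD$. Appendix B gives the same guarantee for each fixed $f^*$, using an optimistic algorithm.

**Theorem 2 (Lower Bound).** Let $\sigma=1$, $R\ge1$ and $A\in\{2,\dots,\infty\}$, and let $m$ be an integer with $1\le m<A$. Suppose that $K\ge H\ge8+3R^2$, that $N\ge T^8$, and that
$$T':=\frac{T}{3\cdot10^6R^4\,m\log^2N}\ge1.$$
Then there are a dimension $d$, an instance satisfying Assumptions 1–5 with $|\mathcal F|\le N$ and $d_{\mathcal A}\le m$, and a prior, such that every algorithm has
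$$\mathbb E[\mathrm{Regret}(K)]\ge cR^{-3}\sqrt{\Lambda(T')\,m\,T\log N}.$$
Here $c>0$ is an absolute constant.

By Proposition 1, $\Lambda(T')=\Lambda(T)$ when $A$ is finite and $T'\ge A^4e^{2R^2}$. For any $A$, the two agree up to logarithms when $R$, $m$ and $\log N$ are polylogarithmic in $T$. In either case, the leading term of Theorem 1 is optimal up to $\tau R^3$ and logarithms. For fixed $R$, the factor $\tau R^3$ is bounded uniformly in $H$.

In particular, $\tilde O(\sqrt T)$ regret is impossible for arbitrary action sets, even when $d_{\mathcal A}=1$ and $\log|\mathcal F|=O(\log T)$. For fixed $R\ge1$ and fixed $H\ge 8+3R^2$, the worst-case rate is
$$\tilde\Theta\big(\sqrt T\,e^{(R/2)\sqrt{\log T}}\big).$$

*Proof Sketch.* Any two transition laws overlap, so value functions oscillate by at most $\tau$. The regret is thus at most $\tau$ times the cumulative prediction error of the sampled models. We replace each visited state by its conditional law given the history $J$ steps earlier. By Lemma 1, most of this law has density at most one with respect to $\nu_h$. At each state we use these densities as weights in an eluder inequality for $\mathcal F_s$, and then integrate against $\nu_h$. What remains is an in-sample error, which the covering number controls.

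For the lower bound, we build a tree of orthogonal codewords in which about $n$ leaves can each be reached with probability about $\Psi(n)$. We then hide a hard testing problem in one leaf. Full proofs are in Appendix C. ∎

**Neural Network Dynamics.** Take $\sigma=1$, $\mathcal A=\{0,1\}$ and
$$f_\theta(s,a)=a\Big(\frac{\langle\theta,s\rangle}{\max\{1,\|s\|\}}-\frac12\Big)_+\mathbf e_1,\qquad\|\theta\|\le1.$$
There are $e^{\Omega(d)}$ unit vectors $\theta_i$ with pairwise inner products at most $1/2$. The points $(\theta_i,1)$ form an independent sequence at any scale below $1/2$, as witnessed by $f_{\theta_i}$ and $f_0$. So (1) is trivial until $T$ is exponential in $d$, whereas Theorem 1 gives $\tilde O(\sqrt{dT}+H)$.

More generally, for fixed $R$ and $A$, Theorem 1 gives $\tilde O(\sqrt{PT}+H)$ for any bounded class that is uniformly Lipschitz in $P$ bounded parameters.

**Control-Affine Systems.** Let $f(s,a)=g(s)+B(s)a$ with $\mathcal A\subseteq\mathbb R^{d_u}$, where the unknown $g$ and $B$ may depend on the state arbitrarily. Lemma 1(b) applies with $q=d_u+1$, and $d_{\mathcal A}=\tilde O(d_u)$ by Appendix D.2. This gives the third row of the table. We do not claim that its dependence on $d_u$ is optimal.

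**Compared with Ren et al. (2022), Wang et al. (2024) and Xie et al. (2023).** Since $\tau\le H$ and $D\le d_E$, Theorem 1 recovers (1). The additive term is then $O(H^2d_E)$, as in the explicit bound in the appendix of Ren et al.

In our normalization, the worst-case leading term of Wang et al. is $\tilde O(\sqrt{H\,d'_E\,T\log|\mathcal F|})$, where $d'_E$ is a Hellinger eluder dimension over state-action pairs. Their bound can be smaller than ours when $d'_E$ is small and $\tau>\sqrt H$. It is exponential in $d$ for the neuron above with $f^*=f_0$.

The bounds of Xie et al. take the coverability coefficient as an input. The direct estimate of it integrates the envelope of all Gaussian densities with mean in the ball of radius $C$, and this integral diverges as $d\to\infty$. State-action coverability is also infinite for continuous actions. Lemmas 1 and 4 address these two problems.

## 5 Conclusion

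Under Gaussian transition noise, Thompson sampling needs an eluder condition only over actions. The cost of exploring the states is the dimension-free quantity $\Lambda$, and every algorithm must pay it in the worst case. Our bounds still differ by the factor $\tau$, which matters when the horizon and the signal-to-noise ratio are both large. We leave that regime open.

## A Background on Gaussian Shifts

In all appendices we rescale the states so that $\sigma=1$ and $C=R$.

The function $G$ is the power of the Neyman–Pearson test between two unit-variance Gaussians at distance $R$. Using such functions to bound decoding probabilities is the idea behind the meta-converse of Polyanskiy et al. (2010). We need the following standard facts.

**(G1)** On $(0,1)$, the derivative $G'(u)=\exp(-R\Phi^{-1}(u)-R^2/2)$ is decreasing. Hence $G(u)\ge u$, the ratio $G(u)/u$ is nonincreasing, and $G'(u)\le G(u)/u$.

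**(G2)** Let $\|v\|=R$ and $U(y)=\Phi(-\langle v,y\rangle/R)$. The density of $N(v,I)$ with respect to $\gamma$ is $e^{\langle v,y\rangle-R^2/2}=G'(U(y))$. Under $N(v,I)$, the event $\{U\le\alpha\}$ has probability $G(\alpha)$.

**(G3)** Hölder's inequality applied to (G2) gives $G(\alpha)\le\alpha^{1-1/p}e^{(p-1)R^2/2}$ for $p\ge1$. Taking $p=x/R$ yields
$$G(e^{-x^2/2})\le e^{-(x-R)^2/2}\qquad\text{for }x\ge R.$$

**(G4)** The total variation distance between $N(v,I)$ and $N(v',I)$ is $2\Phi(\|v-v'\|/2)-1$, which is at most $\min\{1,\|v-v'\|\}$.

**(G5)** If $F$ is $1$-Lipschitz, then $\int e^{\lambda F}d\gamma\le\exp(\lambda\int F\,d\gamma+\lambda^2/2)$. This is the Gaussian concentration inequality.

## B An Upper Confidence Bound Version

Write $x_h^i=(s_h^i,a_h^i)$ and $\|g\|_k^2=\sum_{i<k}\sum_{h<H}\|g(x_h^i)\|^2$. Let $\hat f_k$ minimize
$$\sum_{i<k}\sum_{h<H}\|f(x_h^i)-s_{h+1}^i\|^2$$
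over the cover $\bar{\mathcal F}$, and put $\beta'=\beta+2\log T$.

In episode $k$, the upper confidence bound (UCB) algorithm chooses $f_k$ to maximize $\int V_0^f\,d\rho$ over
$$\mathcal C_k=\{f\in\mathcal F:\|f-\hat f_k\|_k^2\le8\beta'\}.$$
It then runs the optimal policy of $f_k$.

**Theorem 3.** For every fixed $f^*\in\mathcal F$, the expected regret of UCB is at most $50\tau J\sqrt{D\beta'T}+4\tau HD+2$, with $D$ as in Theorem 1.

## C Technical Proof

Put $e_f(x)=\min\{1,\|f(x)-f^*(x)\|\}$.

Let $\mathcal H_{k,h}$ be the $\sigma$-field generated by $f^*$, the episodes before $k$, the models $f_1,\dots,f_k$, and the states $s_0^k,\dots,s_{h-J}^k$. When $h<J$, it contains no state of episode $k$. Let $\mu_{k,h}$ be the conditional law of $s_h^k$ given $\mathcal H_{k,h}$. It is one of the laws covered by Definition 1 for $f^*$. Finally, define
$$S_k(f)=\sum_{i<k}\sum_{h<H}\int e_f\big(s,\pi_{i,h}(s)\big)^2\,\mu_{i,h}(ds).$$

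### C.1 Estimation Error

**Lemma 2.** For TS,
$$\mathbb E\|f_k-f^*\|_k^2\le32\beta\qquad\text{and}\qquad\mathbb ES_k(f_k)\le270J\beta.$$
For UCB the same bounds hold with $\beta'$ in place of $\beta$, and $\mathbb P(f^*\notin\mathcal C_k)\le2/T$.

*Proof.* By Jensen's inequality, if $\mathbb Ee^{Y_f}\le1$ for every $f\in\bar{\mathcal F}$, then $\mathbb E\max_fY_f\le\log\mathcal N$. We use this fact twice.

*Empirical error.* Condition on $f^*$, and let $\bar f$ be its nearest point in the cover. Define
$$Z(f)=\sum_{i<k}\sum_{h<H}\langle(f-f^*)(x_h^i),\zeta_h^i\rangle.$$
The Gaussian exponential martingale gives
$$\mathbb E\exp\big(\pm\tfrac12Z(f)-\tfrac18\|f-f^*\|_k^2\big)=1.\tag{2}$$
Therefore $2\mathbb EZ(\hat f_k)\le\frac12\mathbb E\|\hat f_k-f^*\|_k^2+4\log\mathcal N$. Comparing the squared losses of $\hat f_k$ and $\bar f$, and using $\|\bar f-f^*\|_k^2\le1$, we obtain
$$\|\hat f_k-f^*\|_k^2\le1+2Z(\hat f_k)-2Z(\bar f).\tag{3}$$
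Since $\mathbb EZ(\bar f)=0$, it follows that $\mathbb E\|\hat f_k-f^*\|_k^2\le2+8\log\mathcal N\le8\beta$.

For TS, $f_k$ and $f^*$ have the same law given the data. Hence $\mathbb E\|\hat f_k-f_k\|_k^2\le8\beta$ as well. For UCB, $\|\hat f_k-f_k\|_k^2\le8\beta'$ by construction. The first bound follows in both cases.

Next, (2) and Markov's inequality show that, with probability at least $1-2/T$,
$$2Z(\hat f_k)\le\tfrac12\|\hat f_k-f^*\|_k^2+4\log(\mathcal NT)\quad\text{and}\quad-2Z(\bar f)\le\tfrac12+4\log T.$$
On this event, (3) gives $\|\hat f_k-f^*\|_k^2\le3+8\log(\mathcal NT^2)\le8\beta'$, so $f^*\in\mathcal C_k$.

*Conditional error.* Fix $f\in\bar{\mathcal F}$. Put $X_{i,h}=e_f(x_h^i)^2\in[0,1]$ and $\bar X_{i,h}=\mathbb E[X_{i,h}\mid\mathcal H_{i,h}]$. Since $e^{-x}\le1-x/2$ on $[0,1]$,
$$\mathbb E\big[e^{\bar X_{i,h}/2-X_{i,h}}\mid\mathcal H_{i,h}\big]\le1.$$
Restrict $h$ to one residue class modulo $J$, and list the pairs $(i,h)$ with $i<k$ in time order. Along this list the fields $\mathcal H_{i,h}$ increase, and each $X_{i,h}$ is measurable with respect to the next field. Thus $\mathbb E\exp\sum(\bar X_{i,h}/2-X_{i,h})\le1$, where the sum runs over the list. Maximizing over the cover and adding the $J$ residue classes gives
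$$\mathbb E\max_{f\in\bar{\mathcal F}}\big[S_k(f)-2\|f-f^*\|_k^2\big]\le2J\log\mathcal N.$$
Let $\bar f_k$ be the cover point nearest to $f_k$. Then
$$S_k(f_k)\le2S_k(\bar f_k)+2,\qquad\|\bar f_k-f^*\|_k^2\le2\|f_k-f^*\|_k^2+2.$$
Consequently $\mathbb ES_k(f_k)\le10+4J\log\mathcal N+8\,\mathbb E\|f_k-f^*\|_k^2$, which gives the second bound. ∎

### C.2 Simulation Lemma

This is the usual simulation argument, combined with Dobrushin's contraction of oscillations.

**Lemma 3.** For both algorithms,
$$\mathbb E\big[V_0^{f_k}(s_0^k)-V_0^{\pi_k}(s_0^k)\big]\le\tau\,\mathbb E\sum_{h<H}e_{f_k}(x_h^k).$$

*Proof.* Write $\operatorname{osc}V=\sup V-\inf V$. By (G4), any two transition laws are within $1-2\Phi(-R)$ in total variation. The Bellman equation therefore gives
$$\operatorname{osc}V_h^f\le1+\big(1-2\Phi(-R)\big)\operatorname{osc}V_{h+1}^f.$$
Since $V_H^f=0$, we have $\operatorname{osc}V_h^f\le\tau$. Telescoping the Bellman equation of $f_k$ along the true trajectory shows that the left side of the lemma equals
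$$\mathbb E\sum_{h<H}\big[(P_{f_k}-P_{f^*})V_{h+1}^{f_k}\big](x_h^k).$$
By (G4), each term is at most $\tau e_{f_k}(x_h^k)$. ∎

### C.3 Proof for Lemma 1

Fix $h$ and put $l=\min\{h,J\}$. The process runs for $l$ steps and ends at $s_h$.

**Part (a).** Append to the state a coordinate with mean $(R^2-\|f(s,a)\|^2)^{1/2}$ and independent unit Gaussian noise. The policy and the dynamics ignore this coordinate. A dominating measure for the enlarged process projects to one for the original process. We may therefore assume that $\|f(s,a)\|=R$ everywhere.

The function $\Psi$ is continuous and nonincreasing, with $\Psi(1)=1$. So the equation $n=T\Psi(n)$ has a unique solution $n_T\in[1,T]$. Writing $\Lambda=\Lambda(T)$, we have
$$n\Psi(n)\le\Lambda\ \text{ for }1\le n\le n_T,\qquad\Psi(n_T)=\sqrt{n_T\Psi(n_T)/T}\le\sqrt{\Lambda/T}.\tag{4}$$

Let $U(s,a,y)=\Phi(-\langle f(s,a),y\rangle/R)$ and $U_t=U(s_{t-1},a_{t-1},s_t)$. By (G2), the conditional probability of $\{U_t\le\alpha\}$ given the past is $G(\alpha)$, whichever action is taken. Hence the events
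$$E(n)=\{U_{h-j}\le A^j/n\ \text{ for all }0\le j<l\}$$
satisfy $\mathbb P(E(n))=\Psi(n)$ for $1\le n\le A^l$. We use the convention $\infty^0=1$.

For finite $A$, define the kernel
$$Q^\alpha(dy\mid s)=\sum_{a\in\mathcal A}\mathbf 1\{U(s,a,y)\le\alpha\}\,P_f(dy\mid s,a).$$
It has mass $AG(\alpha)$ at every $s$. It dominates one step of any policy restricted to $\{U\le\alpha\}$.

Let $\bar n=\min\{n_T,A^l\}$. Choose $1=n_0<\dots<n_I=\bar n$ with $n_{i+1}\le2n_i$ and $I\le J$. The event $E(1)$ is certain. So the sample space is covered by $E(\bar n)$ together with at most $J^2$ events
$$E_{i,j}=E(n_i)\cap\{U_{h-j}>A^j/n_{i+1}\},\qquad i<I,\ j<l.$$
The event $E_{i,j}$ is empty unless $A^j<n_{i+1}$. In particular, only $j=0$ occurs when $A=\infty$.

We bound the law of $s_h$ restricted to a nonempty $E_{i,j}$ in three stages.

- The constraints before step $h-j$ hold with probability $\prod_{j<j'<l}G(A^{j'}/n_i)$.
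- On $\{U_{h-j}>A^j/n_{i+1}\}$, facts (G1) and (G2) bound the conditional density of $s_{h-j}$ with respect to $\gamma$ by
$$G'(A^j/n_{i+1})\le\frac{n_{i+1}}{A^j}G(A^j/n_{i+1})\le\frac{2n_i}{A^j}G(A^j/n_i).$$
- The last $j$ steps are dominated by $Q^{A^{j-1}/n_i},\dots,Q^{1/n_i}$.

The restricted law is therefore at most
$$\frac{2n_i}{A^j}\Big(\prod_{j\le j'<l}G(A^{j'}/n_i)\Big)\ \gamma\,Q^{A^{j-1}/n_i}\cdots Q^{1/n_i}.$$
This measure depends on neither the policy nor the starting state. In its total mass the factors $A^j$ cancel, leaving $2n_i\Psi(n_i)\le2\Lambda$.

It remains to handle $E(\bar n)$. If $\bar n=n_T$, this event has probability at most $\sqrt{\Lambda/T}$ by (4), and we leave it undominated. Otherwise $A^l<n_T\le2^J$. Then $l=h<J$, so the process starts from $\rho$. The law of $s_h$ restricted to $E(\bar n)$ is at most $\rho\,Q^{A^{h-1}/\bar n}\cdots Q^{1/\bar n}$, which has mass $\bar n\Psi(\bar n)\le\Lambda$.

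Let $\nu_h$ be the sum of these dominating measures. Its mass is at most $(2J^2+1)\Lambda\le3J^2\Lambda$.

**Part (b).** Let $\Pi_s$ be the orthogonal projection onto the span of $f(s,\cdot)$. The density of $P_f(\cdot\mid s,a)$ with respect to $\gamma$ is at most $e^{R\|\Pi_sy\|}$. Put $t=\frac12e^{2R\sqrt q+2R^2}$. For every action,
$$P_f(\cdot\mid s,a)\le t\gamma+Q(\cdot\mid s),\qquad\text{where } Q(dy\mid s)=\big(e^{R\|\Pi_sy\|}-t\big)_+\gamma(dy).$$
By (G5), $\int e^{2R\|\Pi_sy\|}\gamma(dy)\le2t$. Since $(x-t)_+\le x^2/(4t)$, the kernel $Q$ has mass at most $1/2$.

If $\lambda$ is the starting law, induction on the number of steps gives
$$\mu\le t\sum_{j<l}\gamma Q^j+\lambda Q^l.$$
We put the first term, of mass at most $2t$, into $\nu_h$. If $l=J$, the second term has mass at most $2^{-J}\le1/T$ and is left undominated. If $l<J$, then $\lambda=\rho$, and we add the second term to $\nu_h$ at a cost of at most $1$. ∎

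### C.4 Weighted Sum of Errors

The unweighted case below uses the counting argument of Russo and Van Roy (2013), in a summed form similar to those of Dann et al. (2021) and Xie et al. (2023).

**Lemma 4.** Let $\dim_E(\mathcal G,T^{-1/2})\le d_0$ for an integer $d_0\ge1$. Take functions $g^*,g_1,\dots,g_K\in\mathcal G$, points $x_1,\dots,x_K$, and weights $w_k\in[0,1]$. Put $e_k=\min\{1,\|g_k-g^*\|\}$. Then
$$\sum_kw_ke_k(x_k)\le\frac1{\sqrt T}\sum_kw_k+4d_0+\Big(8d_0J\sum_k\sum_{i<k}w_i\,e_k(x_i)^2\Big)^{1/2}.$$

*Proof.* First let all weights equal one, and put $B_k=\sum_{i<k}e_k(x_i)^2$. Consider the scales $u=2^j/\sqrt T<1$ with $j\ge0$. There are at most $J$ of them, and their sum is less than $2$. Let $I_u=\{k:u<e_k(x_k)\le2u\}$. Indices in no $I_u$ contribute at most $T^{-1/2}$ each.

Process $I_u$ in increasing order, using initially empty buckets numbered $0,1,\dots$. Put $k$ into the first bucket whose current members satisfy $\sum_ie_k(x_i)^2\le u^2$, and let $b_k$ be its number. Since $u<1$, no term of this sum is truncated. So $x_k$ is $u$-independent of the earlier points in its bucket, and each bucket has at most $d_0$ members.

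Every bucket skipped by $k$ contributes more than $u^2$ to $B_k$. Hence
$$\sum_{k\in I_u}B_k\ge u^2\sum_{k\in I_u}b_k\ge u^2\sum_{i=0}^{|I_u|-1}\lfloor i/d_0\rfloor\ge\frac{u^2(|I_u|-d_0)_+^2}{2d_0}.$$
It follows that
$$\sum_{k\in I_u}e_k(x_k)\le2u|I_u|\le2ud_0+\Big(8d_0\sum_{k\in I_u}B_k\Big)^{1/2}.$$
Summing over $u$ and applying the Cauchy–Schwarz inequality proves the unweighted claim.

For general weights, keep each index $k$ independently with probability $w_k$, and apply the unweighted claim to the retained subsequence. Take expectations, apply Jensen's inequality to the square root, and use $w_kw_i\le w_i$. ∎

### C.5 Proof for Theorem 1 and Theorem 3

Let $\mathcal E=\mathbb E\sum_{k,h}e_{f_k}(x_h^k)$.

For TS, $f_k$ and $f^*$ have the same law and are independent of $s_0^k$. Thus $\mathbb EV_0^{f^*}(s_0^k)=\mathbb EV_0^{f_k}(s_0^k)$, which is the posterior sampling identity of Osband et al. (2013). Lemma 3 then bounds the expected regret by $\tau\mathcal E$.

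For UCB, $\int V_0^{f^*}d\rho\le\int V_0^{f_k}d\rho$ whenever $f^*\in\mathcal C_k$. By Lemmas 2 and 3, the expected regret is at most $\tau\mathcal E+KH\cdot2/T=\tau\mathcal E+2$.

We now bound $\mathcal E$ in two ways. For UCB, read $\beta'$ for $\beta$.

*The bound with $\kappa d_{\mathcal A}$.* Fix a realization of the interaction and a step $h$. Let $\nu_h$ be the measure that Lemma 1 provides for $f^*$, and set
$$w_k=\frac{d(\mu_{k,h}\wedge\nu_h)}{d\nu_h}\in[0,1].$$
For each state $s$, apply Lemma 4 to the class $\mathcal F_s$, with functions $f^*(s,\cdot)$ and $f_k(s,\cdot)$, points $\pi_{k,h}(s)$, and weights $w_k(s)$.

Integrate the result against $\nu_h$. We have $w_k\nu_h\le\mu_{k,h}$, and the difference of these measures has mass at most $\sqrt{\kappa/T}$. By Cauchy–Schwarz,
$$\sum_k\int e_{f_k}(s,\pi_{k,h}(s))\,\mu_{k,h}(ds)\le K\sqrt{\frac\kappa T}+\frac K{\sqrt T}+4\kappa d_{\mathcal A}+\Big(8\kappa d_{\mathcal A}J\sum_k\sum_{i<k}\int e_{f_k}(s,\pi_{i,h}(s))^2\mu_{i,h}(ds)\Big)^{1/2}.$$
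The functions $f_k$ and $f^*$ are $\mathcal H_{k,h}$-measurable, so the left side has expectation $\mathbb E\sum_ke_{f_k}(x_h^k)$. Sum over $h$, and apply Cauchy–Schwarz, Jensen's inequality and Lemma 2:
$$\mathcal E\le2\sqrt{\kappa T}+4H\kappa d_{\mathcal A}+\Big(8\kappa d_{\mathcal A}JH\sum_k\mathbb ES_k(f_k)\Big)^{1/2}\le50J\sqrt{\kappa d_{\mathcal A}\beta T}+4H\kappa d_{\mathcal A}.$$

*The bound with $d_E$.* For each $h$, apply Lemma 4 to $\mathcal F$ with points $x_h^k$ and unit weights. Summing over $h$ in the same way gives
$$\mathcal E\le\sqrt T+4Hd_E+\Big(8d_EJH\sum_k\mathbb E\|f_k-f^*\|_k^2\Big)^{1/2}\le17\sqrt{Jd_E\beta T}+4Hd_E.$$
The two bounds together prove both theorems. ∎

### C.6 Proof for Theorem 2

Let $n_*$ attain $\Lambda(T')$. If $A$ is finite, choose $n_*\le A^2e^{R^2}$, as Proposition 1(b) allows. Set
$$\ell_0=\Big\lceil2+\frac{R^2}{\log2}\Big\rceil,\qquad n=\Big\lceil\frac{n_*}{16\ell_0^2}\Big\rceil,\qquad p=\frac{\Psi(n_*)}{10\ell_0}.$$
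Then $\ell_0\le5R^2$, $H\ge2\ell_0+2$ and $n\le n_*\le T'\Psi(n_*)$. Also $\Psi(n_*)^2\ge\Lambda(T')/T'\ge1/T'$, and $K\ge\sqrt T$. With the definition of $T'$, these inequalities give
$$np\ge\frac{\Lambda(T')}{160\ell_0^3},\qquad\frac{pT}{64n}\ge m\log^2N,\qquad pK\ge32.\tag{5}$$
The initial distribution is $\rho=\gamma$.

**Step 1: Steering.** We construct known dynamics on a block of coordinates, together with disjoint cells $B_1,\dots,B_n$ determined by this block. They will have two properties.

- In a cell, the mean of the next block is zero for every action.
- For each $i$, some policy visits $B_i$ at least $pH$ times in expectation during steps $0,\dots,H-2$.

If $n=1$, take $B_1$ to be the whole space. Now let $n\ge2$, so that $n\le n_*/(8\ell_0^2)$. Put $\ell=\lceil\log_An\rceil\le\ell_0$, with $\ell=1$ when $A=\infty$.

Take a tree whose root has height $\ell$ and which has $\lceil n/A^j\rceil\le2n/A^j$ nodes at each height $j<\ell$. Arrange it so that each internal node has between $1$ and $A$ children. Give each non-root node $v$ its own coordinate. If $v$ has height $j$, say that it *fires* when its coordinate exceeds $-\Phi^{-1}(A^j/n_*)$.

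The *position* of a state is $v$ if $v$ is the only node that fires. In all other cases the position is the root. The cell $B_i$ consists of the states positioned at leaf $i$. At an internal position, each action addresses a child $v$ and produces the mean $R\mathbf e_v$, and every child is addressed by some action. At a leaf the mean is zero.

An addressed node of height $j$ fires with probability $G(A^j/n_*)$. Independently, the probability that some unaddressed node fires is at most
$$\sum_{j<\ell}\frac{2n}{A^j}\cdot\frac{A^j}{n_*}\le\frac1{4\ell_0}.$$
When no unaddressed node fires, the position moves to a child or to the root. So from any state, the root is reached within $\ell$ steps with probability at least $3/4$.

Consider the policy that moves toward leaf $i$ whenever it is at an ancestor of $i$. From the root, it reaches $i$ in $\ell$ steps with probability at least
$$\tfrac34\prod_{j<\ell}G(A^j/n_*)\ge\tfrac34\Psi(n_*).$$
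Thus each window of $2\ell_0+1$ consecutive times contains a visit to $B_i$ with probability at least $\Psi(n_*)/2$. The set $\{0,\dots,H-2\}$ contains at least $H/(4\ell_0+2)$ disjoint windows. This gives the second property.

**Step 2: The models.** Define
$$W=\Big\lfloor\frac{pT}{32n}\Big\rfloor,\qquad\delta^2=\frac{m\log N}{32W},\qquad\eta=\frac{\Phi(\delta)-1/2}4.$$
By (5), $W\ge pT/(64n)\ge m\log^2N$. Hence $\delta\le1$ and $\eta\ge\delta/12$.

Add one *payoff* coordinate $y$ and $N'=\lceil\sqrt N\rceil$ *label* coordinates. The label coordinates always have mean zero. Quantize the $j$th of them into a label $z_j(s)$ that is uniform on $\{\pm1,\dots,\pm m\}$.

Name $m$ of the actions $1,\dots,m$. Playing one of them in a cell is called a *probe*. Since $m<A$, probing can always be avoided. For these $m$ actions put
$$\xi(z,a)=\mathbf 1\{z=a\}-\mathbf 1\{z=-a\},$$
and put $\xi=0$ for all other actions. The reward is
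$$r(s,a)=\tfrac12+\tfrac12\mathbf 1\{y>0\}-\eta\,\mathbf 1\{(s,a)\text{ is a probe}\}\in[0,1].$$

All models share the steering dynamics. Under $f_0$, the next payoff coordinate has mean zero. Under $f_{i,j}$, for $i\le n$ and $j\le N'$, it has mean
$$\delta\,\mathbf 1\{s\in B_i\}\,\xi(z_j(s),a).$$
Every model is bounded by $R$, because the steering mean vanishes in the cells. There are $1+nN'\le N$ models. At any state they differ on at most $m$ actions, so $d_{\mathcal A}\le m$. The prior gives mass $1/2$ to $f_0$ and is uniform on the remaining models.

Without probes, the expected return of an episode is $3H/4$. Each probe costs $\eta$. Under $f_{i,j}$, a probe in $B_i$ at a step $h\le H-2$ also changes the next expected reward by $2\eta\,\xi(z_j(s),a)$.

Fix any algorithm. Write $\mathbb P_0$ and $\mathbb P_{i,j}$ for the laws of the interaction. Let $X_k^i$ count the probes in $B_i$ during the first $k$ episodes.

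**Step 3: Few probes reveal little.** We claim that, for every $i$,
$$\frac1{N'}\sum_j\mathbb P_{i,j}(X_K^i<W)\ge\mathbb P_0(X_K^i<W)-\frac14.\tag{6}$$
The proof is a truncated soft-covering argument in the style of Han and Verdú (1993), with a maximum over action sequences to handle adaptivity.

Number the steps $t=1,\dots,T$. Let $z_{t,j}$ be the $j$th label at step $t$, and let $y_t$ be the payoff coordinate of the next state. Under $\mathbb P_0$ all these variables are independent. If step $t$ is one of the first $W$ probes in $B_i$, let $b_t$ be its action. Otherwise let $b_t=0$, with $\xi(\cdot,0)=0$. Define
$$L(\mathbf z,\mathbf b,\mathbf y)=\prod_t\exp\Big(\delta\,\xi(z_t,b_t)\,y_t-\tfrac12\delta^2\xi(z_t,b_t)^2\Big),\qquad\bar L=\frac1{N'}\sum_jL(\mathbf z_j,\mathbf b,\mathbf y),$$
where $\mathbf z_j=(z_{t,j})_{t\le T}$. On the event $\{X_K^i<W\}$, the $j$th term equals $d\mathbb P_{i,j}/d\mathbb P_0$. So it suffices to show that $\mathbb E_0(1-\bar L)_+\le1/4$.

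Let $\mathbf z'$ be a fresh independent label sequence. Put
$$L'=L(\mathbf z',\mathbf b,\mathbf y),\qquad\tilde L=\mathbb E_{\mathbf z'}L',\qquad\Theta=N^{1/8}.$$
Then
$$(1-\bar L)_+\le(1-\tilde L)_++\mathbb E_{\mathbf z'}(L'-\Theta)_++\Xi,\tag{7}$$
where
$$\Xi=\max_{\mathbf c\in\{0,\dots,m\}^T}\Big[\mathbb E_{\mathbf z'}\min\{L(\mathbf z',\mathbf c,\mathbf y),\Theta\}-\frac1{N'}\sum_j\min\{L(\mathbf z_j,\mathbf c,\mathbf y),\Theta\}\Big].$$
Taking $\mathbf c=0$ shows that $\Xi\ge0$.

Given $\mathbf y$, and for fixed $\mathbf c$, the summands are i.i.d. in $[0,\Theta]$. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give
$$\mathbb E_0\Xi\le\Theta\sqrt{\frac{T\log(m+1)}{2N'}}\le\sqrt{\frac m{2T}},$$
where the last step uses $N\ge T^8$.

For the other two terms of (7), note that $\mathbb E_{\mathbf z'}L'^2$ and $\tilde L^2$ are both products over $t$. A factor equals one when $b_t=0$, and $b_t$ is determined before $y_t$ is drawn. When $b_t\ne0$, the conditional means of the two factors given the past are
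$$\mathbb Ee^{\delta^2\xi^2}=1+\frac{e^{\delta^2}-1}m\le e^{2\delta^2/m},\qquad\mathbb Ee^{\delta^2\xi\xi'}=1+\frac{\cosh(\delta^2)-1}{m^2}\le e^{\delta^4/m^2}.$$
Here $\xi$ and $\xi'$ are independent copies of $\xi(z,b_t)$ for a uniform label $z$.

Dividing each product by the running product of these bounds gives a supermartingale. At most $W$ steps have $b_t\ne0$. Therefore
$$\mathbb E_0L'^2\le e^{2W\delta^2/m}=N^{1/16},\qquad\mathbb E_0\tilde L^2\le e^{W\delta^4/m^2}\le e^{1/1024}.$$
Moreover $\mathbb E_0\tilde L=1$, because each factor of $\tilde L$ has conditional mean one. Using $(x-\Theta)_+\le x^2/(4\Theta)$ in (7), we conclude that
$$\mathbb E_0(1-\bar L)_+\le\sqrt{e^{1/1024}-1}+\tfrac14N^{-1/16}+\sqrt{m/(2T)}\le\tfrac14.$$
The last inequality holds because $T\ge3\cdot10^6m$. This proves (6).

**Step 4: Regret.** We distinguish two cases.

*Case 1: $\mathbb E_0\sum_iX_K^i\ge nW/2$.* Under $f_0$, the expected regret equals $\eta\,\mathbb E_0\sum_iX_K^i$. This is at least $\eta pT/128$.

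*Case 2: $\mathbb E_0\sum_iX_K^i<nW/2$.* By Markov's inequality, the average of $\mathbb P_0(X_K^i<W)$ over $i$ is at least $1/2$. By (6), the average of $\mathbb P_{i,j}(X_K^i<W)$ over $(i,j)$ is at least $1/4$.

Under $f_{i,j}$, consider the policy that steers to $B_i$. It probes only in $B_i$, only at steps $h\le H-2$, and only when $z_j>0$, in which case it plays action $z_j$. The label is independent of the position, so this policy earns at least $3H/4+\eta pH/2$ in expectation.

Given the earlier episodes, the algorithm's expected return in episode $k$ is at most $3H/4+\eta\,\mathbb E[X_k^i-X_{k-1}^i\mid\text{past}]$. Its conditional regret in each episode is nonnegative, so we may keep only the episodes with $X_{k-1}^i<W$. These episodes contain at most $W+H$ probes in $B_i$. Hence
$$\mathbb E_{i,j}[\mathrm{Regret}(K)]\ge\eta\Big(\frac{pT}2\,\mathbb P_{i,j}(X_K^i<W)-W-H\Big).$$
Both $W$ and $H$ are at most $pT/32$, the latter by (5). The average of the right side over $(i,j)$ is therefore at least $\eta pT/16$.

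In either case, the Bayesian regret is at least $\eta pT/256$. Finally, $\delta^2\ge nm\log N/(pT)$ and $\eta\ge\delta/12$, so
$$\mathbb E[\mathrm{Regret}(K)]\ge\frac1{3072}\sqrt{np\,m\,T\log N}.$$
The theorem follows from the first inequality in (5) and $\ell_0\le5R^2$. ∎

## D Bounds on the Complexity Terms

### D.1 Proof for Proposition 1

For $n\ge n_T$, we have $T\Psi(n)^2\le T\Psi(n_T)^2=n_T\Psi(n_T)$. Hence
$$\Lambda(T)=\sup_{n\ge1}\min\{n\Psi(n),\,T\Psi(n)^2\}.\tag{8}$$
This proves (c), and also $1\le\Lambda(T)\le T$.

We use two further facts. First, $\Psi(n)\le G(1/n)$. Second, by (G1), $nG(1/n)$ is nondecreasing, and for fixed $R$ and $n\to\infty$,
$$nG(1/n)\ge G'(1/n)=e^{R\sqrt{2\log n}-R^2/2-o(1)}.\tag{9}$$

**(a)** Put $\lambda=\sqrt{\log T}$. If $\lambda\le R$, then $\Lambda(T)\le T\le e^{R\lambda}$.

Otherwise let $x=\lambda+R/2\ge R$. For $n\le e^{x^2/2}$, fact (G3) gives
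$$n\Psi(n)\le e^{Rx-R^2/2}=e^{R\lambda}.$$
For larger $n$, it gives
$$T\Psi(n)^2\le Te^{-(x-R)^2}\le e^{R\lambda}.$$
The upper bound now follows from (8). When $A=\infty$, the value $n=\sqrt T$ is feasible because $G(1/n)\ge1/n$. Then (9) gives the lower bound.

**(b)** Let $x=R+\sqrt{2\log A}$ and $M=e^{x^2/2}$, so that $A\le M\le A^2e^{R^2}$. By (G3), $G(1/M)\le1/A$. For $n>M$,
$$n\Psi(n)=AG(1/n)\cdot\frac nA\Psi\Big(\frac nA\Big)\le\frac nA\Psi\Big(\frac nA\Big),$$
and $n/A$ is feasible whenever $n$ is. So the maximum is attained at some $n\le M$, with or without the constraint $n\le T\Psi(n)$. Its value is at most
$$MG(1/M)\le M/A=e^{R\sqrt{2\log A}+R^2/2}.$$
An unconstrained maximizer $n\le M$ has $\Psi(n)\ge1/n$. It is therefore feasible once $T\ge M^2$, and $\Lambda(T)$ is constant from then on.

For $A\to\infty$, take $n=A$ and apply (9), noting that $\Psi(A)=G(1/A)$.

For $R\to\infty$, take $n=1/\Phi(\sqrt{6\log R}-R)=e^{(1/2+o(1))R^2}$. Only $O(R^2)$ factors of $\Psi(n)$ differ from one. Each is at least $\Phi(\sqrt{6\log R})\ge1-R^{-3}$. Thus $\Psi(n)\to1$, and $n\Psi(n)$ matches the exponent of the upper bound. ∎

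### D.2 Action Eluder Dimension of Control-Affine Systems

Let $q=d_u+1$. We show that $d_{\mathcal A}=O(q\log(2+qRT))$. The proof combines the determinant argument of Russo and Van Roy (2013) with a barycentric spanner (Awerbuch and Kleinberg, 2008).

At a fixed state, the difference of two models is a linear map $\Delta$ of $x=(1,a)$. Take a $u$-independent sequence $x_1,\dots,x_n$ with $u\ge T^{-1/2}$. Work in its span, and choose a subfamily of maximal volume as the basis. By Cramer's rule, every $x_i$ has coordinates in $[-1,1]$ in this basis. Each column of $\Delta$ has norm at most $2R$, so $\|\Delta\|_F^2\le4qR^2$.

Put $\lambda=u^2/(4qR^2)$ and $V_i=\lambda I+\sum_{j<i}x_jx_j^\top$. The map $\Delta$ that witnesses the independence of $x_i$ satisfies
$$u^2<\|\Delta x_i\|^2\le\operatorname{tr}(\Delta V_i\Delta^\top)\;x_i^\top V_i^{-1}x_i\le2u^2\,x_i^\top V_i^{-1}x_i.$$
So $\det V_{i+1}\ge\frac32\det V_i$. Bounding the final determinant through its trace gives
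$$(3/2)^n\le(1+n/\lambda)^q\le(1+4nqR^2T)^q,$$
which implies the claim. ∎
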